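# Sharp finite-population asymptotics of scalar heterogeneous linear–quadratic mean-field control with terminal interaction cost and vanishing control weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ heterogeneous agents with scalar linear dynamics, control-dependent private noise, a terminal interaction cost with kernel $G$, and a control weight $R_N\to0$. The coefficients are deterministic and time-independent, apart from an additive common noise. The local Riccati component of the continuum model is then zero, while that of the finite model is a small diagonal correction. We determine when this correction matters and what it produces, for nondegenerate kernels with a diagonal singularity of order $\beta>1$, such as Matérn kernels or $\min(u,v)$.

Without common noise and from a nonzero initial profile, the finite and continuum values are asymptotically equivalent if and only if $N^\beta R_N\to\infty$. If $N^\beta R_N$ has a finite limit instead, then $N^\beta$ times the finite value converges to the minimal energy that steers the continuum system exactly to zero, for an effective control weight determined by a Szegő-type integral. Neighbouring agents then remain negatively correlated. For $R_N=0$, a common noise that is active at maturity changes the rate to $1/N$, and we identify the constant.

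## 1 Introduction

When the control of a linear–quadratic problem enters the diffusion, its weight in the cost need not be positive, because acting creates variance. This observation [3] underlies continuous-time mean–variance portfolio selection [15]. In networked control the same mechanism appears as a capacity: an input with drift gain $C$ and noise gain $F$ has capacity $C^2/(2F^2)$, and the sum of the capacities limits mean-square stabilization; see [2] and, in discrete time, [11]. Recent work on optimal decay rates [10] and on degenerate Riccati equations [14] concerns systems of fixed dimension.

Heterogeneous linear–quadratic control of a continuum of agents is solved in [4] and, with common noise, in [5]. Ahmed [1] compares the continuum Riccati system with that of the $N$-agent social planner. The finite local component $K^N$, which enters the gain $O^N=R+F^\top K^NF$, contains a diagonal correction with no continuum counterpart. It is estimated in [1] as an error term. The resulting bounds are of order at best $N^{-1/2}$, with constants that depend on the coercivity of $R$. For exchangeable agents, Huang and Yang [8] allow indefinite weights and obtain an $O(1/N)$ loss for the mean-field feedback, but they require the gain to be coercive uniformly in $N$. Jackson and Lacker [9] prove the rate $1/N$ for convex problems with uncontrolled noise.

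We ask what happens when the diagonal correction is the leading term. If only the interaction is penalized, the continuum component $K$ vanishes and $F$ disappears from the continuum problem. *How small can $R$ be before the correction takes over, and what is the limiting problem beyond that point?* We have not found this question in the literature.

At maturity the correction equals $G(u_i,u_i)/N$, which suggests the threshold $1/N$. This guess is wrong. The planner makes neighbours offset each other's noise, which lowers $K^N$ and so makes further offsetting cheaper. The true scale is set by this feedback.

The **main contributions** are as follows. Items 2–4 assume that $G$ has a singularity of order $\beta>1$ in the sense of Assumption 5.1.

1. For every continuous nonnegative definite kernel we solve the finite problem down to $R=0$ and obtain a log-determinant identity. It gives a spectral lower bound on the Riccati matrix, and exact rates for homogeneous models with a periodic convolution kernel.

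2. When $N^\beta R_N$ converges, we find the limits of the rescaled Riccati matrix and of its diagonal (Theorem 5.5). Without common noise, from a nonzero profile and for $R_N\to0$, the continuum value is correct to leading order exactly when $N^\beta R_N\to\infty$ (Corollary 5.6).

3. When $N^\beta R_N$ converges and there is no common noise, we compute the limiting means and covariances of the optimal states before maturity (Theorem 6.1). From a nonzero profile, the cellwise propagation of chaos proved in [1] for coercive weights fails.

4. For $R=0$ with additive common noise, we compute the limit of $N$ times the value (Theorem 7.1).

For example, take $G(u,v)=\min(u,v)$ or $1-\max(u,v)$, $R=0$, and
$$dX^i=\alpha^i\big(C(u_i)\,dt+F(u_i)\,dW^i\big).$$
Let $c=C^2/F^2$ and let $x$ be the initial profile. The continuum value is $0$. For $t<T$ and $n\ge1$ we obtain
$$
N^2V^N\to\int_0^1\frac{x(u)^2\,du}{4\sinh^2(c(u)T/2)},\qquad
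\big(\operatorname{Cov}(X^i_t,X^{i+n}_t)\big)_i\to-(x-m_t)^2e^{-ncT}\ \text{ in }L^1,
\tag{1.1}
$$
where $m_t=x\sinh^2(c(T-t)/2)/\sinh^2(cT/2)$ is the limiting mean.

The proof follows the Riccati matrix at two scales. At the scale of neighbouring agents we use the calculus of locally Toeplitz sequences [6, 13]. The estimates on kernels use standard ideas from Toeplitz forms and kriging [7, 12]. The main difficulty is the layer near maturity, where the rescaled equation is singular, and we cross it by a comparison argument.

Our model is narrower than that of [1]: states are scalar, there is no running state cost, and only the common-noise coefficient is random. For random $C$ and $F$ we obtain the order of the value but not the constant (Remark 5.7). We give no speed of convergence for the rescaled quantities.

Sections 2 and 3 fix the notation and the model, and Section 4 solves the finite problem. Section 5 proves the main theorem. Sections 6 and 7 treat trajectories and common noise. Two technical proofs are in the appendices.

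## 2 Notations and functional framework

- Let $I=[0,1]$, $h=1/N$, $I_i=((i-1)h,ih]$ and $u_i=(i-\frac12)h$. Vectors of $\mathbb R^N$ are identified with step functions in $\mathsf H=L^2(I)$, whose scalar product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $(e_i)$ is the canonical basis.

- For a continuous function $\varphi$, we put $\varphi_i=\varphi(u_i)$ and write $M_\varphi$ for multiplication by $\varphi$. For a function or a vector, $[\varphi]$ is the diagonal matrix with entries $\varphi_i$. A continuous kernel $G$ defines the integral operator $T_G$ and the matrix $\mathsf G=(hG(u_i,u_j))_{ij}$.

- For a matrix, $\|\mathsf M\|$ is the operator norm and $\|\mathsf M\|_2^2=h\sum_{ij}|\mathsf M_{ij}|^2$. The Loewner order is $\preceq$. The sign $\lesssim$ denotes an inequality, between numbers or in the Loewner order, up to a constant that depends only on the model data and not on $N$ or $R$. We usually omit the index $N$ on matrices.

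- A sequence $\mathsf M$ *converges strongly* to an operator $\mathcal M$ if $\sup_N\|\mathsf M\|<\infty$ and $\mathsf Mx^N\to\mathcal Mx$ whenever $x^N\to x$ in $\mathsf H$. This is preserved by products and by uniformly bounded time integrals. For example, $\mathsf G\to T_G$ strongly.

- The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure. Put
$$\sigma_{\mathsf M}(u,\vartheta)=\sum_j\mathsf M_{ij}e^{\mathrm i(j-i)\vartheta},\qquad u\in I_i .$$
Then $\|\sigma_{\mathsf M}\|_{L^2(I\times\mathbb T)}=\|\mathsf M\|_2$. We write $\mathsf M\rightsquigarrow\sigma$ if $\sup_N\|\mathsf M\|<\infty$, $\sigma$ is continuous, and $\sigma_{\mathsf M}\to\sigma$ in $L^2$. In that case the $n$-th diagonal $(\mathsf M_{i,i+n})_i$, completed by zeros, converges in $\mathsf H$ to $\int_{\mathbb T}\sigma e^{-\mathrm in\vartheta}$.

- If uniformly bounded vectors $\varphi^N$ converge in $\mathsf H$ to a continuous $\varphi$, then $[\varphi^N]\to M_\varphi$ strongly and $[\varphi^N]\rightsquigarrow\varphi$.

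Part (i) of the next lemma is a form of the locally Toeplitz calculus [6, 13]. The lemma is proved in Appendix A.

**Lemma 2.1.** *Let $\mathsf M\rightsquigarrow\sigma$ and $\mathsf M'\rightsquigarrow\sigma'$ be real matrices.*

*(i) We have $\mathsf M^\top\rightsquigarrow\bar\sigma$ and $\mathsf M\mathsf M'\rightsquigarrow\sigma\sigma'$. If $\sup_N\|\mathsf M^{-1}\|<\infty$ and $\sigma$ has no zero, then $\mathsf M^{-1}\rightsquigarrow1/\sigma$.*

*(ii) The map sending $\nu\in\mathbb R^N$ to the $n$-th diagonal of $\mathsf M[\nu]\mathsf M^\top$ has norm at most $\|\mathsf M\|^2$ in $L^1(I)$. If $\nu^N\to\nu$ in $L^1(I)$, the images converge in $L^1(I)$ to $\nu\int_{\mathbb T}|\sigma|^2e^{-\mathrm in\vartheta}$.*

## 3 Problem formulation

### 3.1 The finite population

Let $W^0,\dots,W^N$ be independent real Brownian motions. A control is a square-integrable $\mathbb R^N$-valued process that is progressive for their joint filtration. Starting from $X_0=x^N\in\mathbb R^N$, the states follow
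$$
dX^i_t=\Big(B_iX^i_t+h\sum_jG^B(u_i,u_j)X^j_t+C_i\alpha^i_t\Big)dt+F_i\alpha^i_t\,dW^i_t+\Sigma_t(u_i)\,dW^0_t .
$$
For a constant $R\ge0$, the cost and the value are
$$
J^N(\alpha)=\mathbb E\Big[R\int_0^T\|\alpha_t\|^2dt+\langle X_T,\mathsf GX_T\rangle\Big],\qquad V^N_R(x^N)=\inf_\alpha J^N(\alpha).
$$

**Assumption 3.1.** *The functions $B,C,F$ and the kernels $G^B,G$ are deterministic and continuous. The functions $C$ and $F$ have no zero, and $G$ is symmetric and nonnegative definite. The field $\Sigma$ is bounded, adapted to $W^0$, and almost surely continuous in $(t,u)$.*

This assumption holds throughout. We set
$$c=C^2/F^2,\qquad \mathsf B=[B]+\mathsf G^B,\qquad\Phi_s=e^{s\mathsf B},\qquad\mathcal B=M_B+T_{G^B}.$$
The matrix $\mathsf B$ is bounded on $\ell^1$ and on $\ell^2$, uniformly in $N$. By Duhamel's formula, uniformly on $[0,T]$,
$$
\|\Phi_s^{\pm1}\|\lesssim1,\qquad \big|(\Phi_s-[e^{sB}])_{ij}\big|\lesssim h. \tag{3.1}
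$$
Hence $\Phi_s\rightsquigarrow e^{sB}$. The exponential series also shows that $\Phi_s\to e^{s\mathcal B}$ and $\Phi_s^\top\to e^{s\mathcal B^*}$ strongly.

### 3.2 The continuum problem

Let $\Sigma=0$. The continuum state cost of [1] depends only on the mean profile $m_t$. By Jensen's inequality, the value from a profile $x\in\mathsf H$ is therefore
$$
V_R(x)=\inf_{\bar\alpha}\Big\{R\int_0^T\|\bar\alpha_t\|^2dt+\langle m_T,T_Gm_T\rangle\Big\},\qquad \dot m=\mathcal Bm+C\bar\alpha,\quad m_0=x .
$$
It does not involve $F$, and $V_0=0$.

We shall also need the problem of steering $m$ exactly to zero. Let $\omega_s(u)$ be a weight, indexed by the time to maturity $s$, that is continuous on $(0,T]\times I$ and bounded away from zero. Define
$$
\mathcal E_\omega(x)=\min\Big\{\int_0^T\!\!\int_I\omega_{T-t}\,\bar\alpha_t^2\,du\,dt:\ m_T=0\Big\},\qquad
\mathcal Q^\omega_s=\int_0^se^{r\mathcal B}M_{C^2/\omega_r}e^{r\mathcal B^*}dr .
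$$
The Gramian $\mathcal Q^\omega_s$ is coercive for $s>0$. Orthogonal projection gives the minimum and the minimizer:
$$
\mathcal E_\omega(x)=\big\langle e^{T\mathcal B}x,(\mathcal Q_T^\omega)^{-1}e^{T\mathcal B}x\big\rangle,\qquad
\bar\alpha_t=-\frac{C}{\omega_{T-t}}\,e^{(T-t)\mathcal B^*}(\mathcal Q_T^\omega)^{-1}e^{T\mathcal B}x. \tag{3.2}
$$

## 4 Solution of the discrete problem

In terms of the time to maturity, the Riccati equation is
$$
P_s'=\mathsf B^\top P_s+P_s\mathsf B-P_s\big[C^2/O^N_s\big]P_s,\qquad P_0=\mathsf G, \tag{4.1}
$$
where $K^N_{s,i}=(P_s)_{ii}$ and $O^N_s=R+F^2K^N_s$. Here and below, terms with a zero denominator are omitted. The Riccati matrix of [1] at time $t$ is $hP_{T-t}$, so $K^N$ is the local component defined there.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $G$ and let $\phi(u)=G(u,\cdot)$. Then $\phi$ is continuous and $G(u,v)=\langle\phi(u),\phi(v)\rangle_{\mathcal H}$. Put $\phi_i(s)=\sum_j(\Phi_s)_{ji}\phi(u_j)$ and consider
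$$
S_s'=\sum_{i=1}^N\frac{C_i^2\,\phi_i(s)\otimes\phi_i(s)}{NR+F_i^2\langle\phi_i(s),S_s^{-1}\phi_i(s)\rangle_{\mathcal H}},\qquad S_0=\mathrm{Id}. \tag{4.2}
$$

**Theorem 4.1 (Solvability and verification).** *Let $R\ge0$.*

*(i) Equation (4.2) has a unique solution, and $\mathrm{Id}\preceq S_s\preceq e^{s\sum_ic_i}\mathrm{Id}$. The matrix $(P_s)_{ij}=h\langle\phi_i(s),S_s^{-1}\phi_j(s)\rangle_{\mathcal H}$ solves (4.1) almost everywhere.*

*(ii) With $\Sigma^N_t=(\Sigma_t(u_i))_i$,*
$$V_R^N(x^N)=\langle x^N,P_Tx^N\rangle+q^N,\qquad q^N=\int_0^T\mathbb E\langle\Sigma^N_{T-s},P_s\Sigma^N_{T-s}\rangle\,ds.$$
*If $R>0$ or $\mathsf G$ is invertible, the unique optimal control is $\alpha_t=-[C/O^N_{T-t}]P_{T-t}X_t$.*

*(iii) We have $\log\det S_s\le s\sum_ic_i$, with equality if $R=0$ and $G(u_i,u_i)>0$ for all $i$.*

*Proof.* (i) The equation is finite-dimensional, since it lives on the span of the $\phi(u_i)$. Divide the numerator and denominator of each term by $\|\phi_i(s)\|_{\mathcal H}^2$. This shows that the right-hand side is bounded and Lipschitz in $S$ on sets where $S$ and $S^{-1}$ are positive and bounded, uniformly in $s$ and $R$. It is also measurable in $s$.

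Since $\psi\otimes\psi\preceq\langle\psi,S^{-1}\psi\rangle_{\mathcal H}\,S$, any solution satisfies $0\preceq S'\preceq(\sum_ic_i)S$. This gives global existence, uniqueness and the bounds. Differentiating $P$, with $\phi_i'=\sum_k\mathsf B_{ki}\phi_k$, gives (4.1). By Gronwall's lemma and dominated convergence, $S$ is continuous in $R\in[0,\infty)$, uniformly in $s$.

(ii) If $O^N_{s,i}=0$, then the $i$-th row of $P_s\succeq0$ vanishes. Itô's formula therefore gives
$$
J^N(\alpha)=\langle x^N,P_Tx^N\rangle+q^N+\mathbb E\int_0^Th\sum_iO^N_{T-t,i}\Big(\alpha^i_t+\frac{C_i(P_{T-t}X_t)_i}{O^N_{T-t,i}}\Big)^2dt .
$$
The stochastic integrals are martingales because $\mathbb E\sup_t|X_t|^2<\infty$. If $R>0$ or $\mathsf G$ is invertible, then $O^N$ is continuous and positive, so the feedback is admissible and is the unique optimum. In the remaining case the identity gives the lower bound. The upper bound follows from $V^N_0\le V^N_R$ by letting $R\downarrow0$.

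(iii) We have
$$(\log\det S_s)'=\operatorname{tr}(S_s^{-1}S_s')=\sum_i\frac{C_i^2K^N_{s,i}}{R+F_i^2K^N_{s,i}}.$$
Each term is at most $c_i$. If $G(u_i,u_i)>0$, the analytic function $\phi_i$ has isolated zeros, so for $R=0$ the $i$-th term equals $c_i$ almost everywhere. ∎

Part (iii) is a finite-horizon counterpart of the total-capacity bound in [2]. It limits what any strategy can achieve.

**Corollary 4.2 (Spectral lower bound).** *Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\Phi_T^\top\mathsf G\Phi_T$. For every $n\le N$ and $R\geq 0$,*
$$\|P_T\|\ge(\mu_1\cdots\mu_n)^{1/n}\exp\Big(-\frac Tn\sum_ic_i\Big).$$

*Proof.* Assume $\mu_n>0$. The map $x\mapsto h\sum_ix_i\phi_i(T)$ sends the first $n$ orthonormal eigenvectors to orthogonal vectors of squared lengths $\mu_1,\dots,\mu_n$. The compression of $P_T$ to these eigenvectors thus has determinant $\mu_1\cdots\mu_n$ times that of a compression of $S_T^{-1}$. By interlacing and $S_T\succeq\mathrm{Id}$, the latter determinant is at least $1/\det S_T$. ∎

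**Proposition 4.3 (Periodic convolution kernels).** *Let $R=B=G^B=\Sigma=0$ and let $c$ be constant. Let $G(u,v)=\sum_{k\in\mathbb Z}g_ke^{2\pi\mathrm ik(u-v)}\not\equiv0$, with $g_k=g_{-k}\ge0$ summable. Then*
$$P_T=\mathsf G(1+\lambda_N\mathsf G)^{-1},\qquad\text{where }\lambda_N>0\text{ solves }\log\det(1+\lambda_N\mathsf G)=NcT .$$
*If exactly $r$ coefficients are nonzero, with product $\pi_G$, then $\|P_T\|\sim\pi_G^{1/r}e^{-cTN/r}$. If $g_k=e^{-\gamma|k|}$ with $\gamma>0$, then $\|P_T\|\sim e^{-\sqrt{\gamma cTN}}$.*

*Proof.* The matrix $\mathsf G$ is circulant, with eigenvalues $\sum_lg_{k+lN}$. So $\mathsf G(1+\lambda\mathsf G)^{-1}$ has the constant positive diagonal $h\,\partial_\lambda\log\det(1+\lambda\mathsf G)$. It solves (4.1) when $\log\det(1+\lambda(s)\mathsf G)=Ncs$. This solution is $P$, because (4.1) is locally Lipschitz where the diagonal is positive.

In both examples $\lambda_N\to\infty$, so $\|P_T\|\sim1/\lambda_N$. The first case is then immediate. In the second, for $0\le L=O(\sqrt N)$,
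$$
\log\det(1+e^L\mathsf G)=\sum_{k\in\mathbb Z}\log(1+e^{L-\gamma|k|})+o(1)=\sum_{k\in\mathbb Z}(L-\gamma|k|)_++O(1)=\frac{L^2}{\gamma}+O(1).
$$
Hence $\log\lambda_N=\sqrt{\gamma cTN}+o(1)$. ∎

With heterogeneous coefficients, the diagonal of $P$ is no longer constant and the determinant does not determine the solution. We now turn to that case.

## 5 Convergence of the rescaled Riccati system

### 5.1 Setup and assumptions

For $\beta>1$, put
$$
f(\vartheta)=\sum_{k\in\mathbb Z}|\vartheta+2\pi k|^{-\beta},\qquad \ell=1/f,\qquad\Psi(z)=\int_{\mathbb T}\log(1+zf).
$$
The function $\ell$ is continuous, with $\ell(0)=0$. The Szegő integral $\Psi$ is an increasing concave homeomorphism of $[0,\infty)$. Its derivative is $\Psi'(z)=\int_{\mathbb T}(\ell+z)^{-1}$, and $\Psi'(0+)=\infty$.

**Assumption 5.1 (Singularity of order $\beta$).** *There are $\beta>1$ and a continuous $a:I\to(0,\infty)$ such that:*

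- *(A1) $T_G$ is injective and $\mathsf G\gtrsim N^{-\beta}\mathrm{Id}$. We set $\mathsf L=(N^\beta\mathsf G)^{-1}$.*
- *(A2) $((\mathsf L+\lambda)^{-1})_{ii}\lesssim\lambda^{1/\beta-1}$ for all $i$ and all $\lambda>0$.*
- *(A3) $\mathsf L\rightsquigarrow\ell(\vartheta)/a(u)$.*

These conditions involve the kernel alone. Appendix B verifies them for two classes.

**Proposition 5.2.** *Assumption 5.1 holds in each of the following cases.*

*(a) $G(u,v)=\sqrt{a(u)a(v)}\,\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\xi(u-v)}\hat g(\xi)\,d\xi$, where $a$ and $\hat g$ are continuous and positive, $\hat g$ is even, and $|\xi|^\beta\hat g(\xi)\to1$ at infinity for some $\beta>1$.*

*(b) $G$ is $C^2$ on the closed triangle $\{u\le v\}$, and $G-\varepsilon(\min(u,v)-uv)$ is nonnegative definite for some $\varepsilon>0$. Here $\beta=2$ and*
$$a(u)=\lim_{v\to u}\frac{G(u,u)+G(v,v)-2G(u,v)}{|u-v|}.$$

Case (a) contains all Matérn kernels. Case (b) contains $\min(u,v)$ and $1-\max(u,v)$, both with $a=1$.

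We now define the effective weight. Fix $\varrho\ge0$. For each label $u$, let $z_s=z_s(u)$ solve
$$
\partial_s\Psi(z_s)=\frac{C^2}{F^2+\varrho/\kappa_s},\qquad \kappa_s=a\,e^{2sB}\,\Psi'(z_s),\qquad z_0=0. \tag{5.1}
$$
In the variable $y=\Psi(z)\ge0$, the right-hand side is continuous, positive, at most $c$, and nonincreasing in $y$. Hence solutions exist from every initial value, and **the distance between two solutions $y$ is nonincreasing in $s$**. In particular the solution is unique and jointly continuous in $(s,u)$. Set
$$
\omega_s=\varrho+F^2\kappa_s,\qquad w_s=z_s/a,\qquad\text{so that}\qquad\partial_sw_s=C^2e^{2sB}/\omega_s. \tag{5.2}
$$

For $\varrho=0$, equation (5.1) reduces to $\Psi(z_s)=cs$, a local form of Theorem 4.1(iii). If also $\beta=2$, then $\ell=2-2\cos\vartheta$ and $\Psi(z)=\operatorname{arcosh}(1+z/2)$, so that
$$
z_s=4\sinh^2(cs/2),\qquad\kappa_s=\frac{a\,e^{2sB}}{2\sinh(cs)}. \tag{5.3}
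$$

### 5.2 A priori bounds

Let $R=R_N$ and $\varrho_N=N^\beta R_N$. For a matrix $\Lambda\succeq0$, define
$$
k_i(s,\Lambda)=\big(\Phi_s^\top(\mathsf L+\Lambda)^{-1}\Phi_s\big)_{ii},\qquad
\mathcal F(s,\Lambda)=\Phi_s\Big[\frac{C^2}{\varrho_N+F^2k(s,\Lambda)}\Big]\Phi_s^\top .
$$

**Lemma 5.3.** *Let Assumption 5.1 hold.*

*(i) The equation $\Lambda'=\mathcal F(s,\Lambda)$ has a unique solution up to time $T$ from any nonnegative initial matrix. Its flow preserves the Loewner order.*

*(ii) If $\Lambda\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$, then $(1+\|\Lambda\|)^{-1}\lesssim k_i(s,\Lambda)\lesssim\lambda^{1/\beta-1}$. The lower bound holds for every $\Lambda\succeq0$.*

*(iii) The solution with $\Lambda_0=0$ satisfies*
$$
N^\beta P_s=\Phi_s^\top(\mathsf L+\Lambda_s)^{-1}\Phi_s,\qquad \min(s^\beta,s/\varrho_N)\,\mathrm{Id}\lesssim\Lambda_s\lesssim s\,\mathrm{Id}. \tag{5.4}
$$

*Proof.* We start with (ii). The lower bound follows from $\|\mathsf L\|\lesssim1$ and (3.1). For the upper bound, (3.1) gives $\Phi_se_i=e^{sB_i}e_i+r_i$ with $|r_i|^2\lesssim h$. Also $\mathsf L\gtrsim N^{-\beta}\mathrm{Id}$, because $G$ is bounded. By (A2),
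$$
k_i(s,\Lambda)\lesssim\lambda^{1/\beta-1}+h\min(\lambda^{-1},N^\beta)\le2\lambda^{1/\beta-1}.
$$

(i) By (ii), $\|\mathcal F(s,\Lambda)\|\lesssim1+\|\Lambda\|$. For fixed $N$, the map $\mathcal F(s,\cdot)$ is positive definite, and it is Lipschitz on bounded subsets of the nonnegative cone. So the Picard iterates stay bounded and converge. The map is also nondecreasing, since each $k_i$ is nonincreasing in $\Lambda$. Iterates from ordered initial matrices therefore remain ordered.

(iii) By differentiation, $N^{-\beta}\Phi_s^\top(\mathsf L+\Lambda_s)^{-1}\Phi_s$ solves (4.1). It has a positive diagonal, so it equals $P_s$. The upper bound on $\Lambda_s$ follows from the linear growth of $\mathcal F$.

The smallest eigenvalue $\lambda(s)$ of $\Lambda_s$ is Lipschitz, and it is positive for $s>0$. Almost everywhere, $\lambda'(s)$ is at least the smallest eigenvalue of $\Lambda_s'$. By (ii),
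$$\big(\varrho_N+\lambda^{1/\beta-1}\big)\lambda'\gtrsim1 .$$
Integration gives $\varrho_N\lambda(s)+\beta\lambda(s)^{1/\beta}\gtrsim s$, which is the lower bound. ∎

The next lemma shows that $\mathsf L$ is invisible at the macroscopic scale.

**Lemma 5.4.** *Assume (A1). Let $\varepsilon_N\ge0$ tend to zero, and let symmetric matrices $\mathsf Q\succeq\delta\,\mathrm{Id}$, with $\delta>0$ fixed, converge strongly to $\mathcal Q$. Then $(\varepsilon_N\mathsf G^{-1}+\mathsf Q)^{-1}\to\mathcal Q^{-1}$ strongly.*

*Proof.* The inverses have norm at most $1/\delta$. If $\zeta^N\to\zeta$, then
$$(\varepsilon_N\mathsf G^{-1}+\mathsf Q)\mathsf G\zeta^N=\varepsilon_N\zeta^N+\mathsf Q\mathsf G\zeta^N\to\mathcal QT_G\zeta .$$
This proves the claim along sequences whose limit lies in the range of $\mathcal QT_G$. That range is dense, since $\mathcal Q$ is invertible and $T_G$ is self-adjoint and injective. ∎

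### 5.3 The convergence theorem

**Theorem 5.5.** *Let Assumptions 3.1 and 5.1 hold, and suppose that $N^\beta R_N\to\varrho\in[0,\infty)$. Define $\kappa$ and $\omega$ by (5.1)–(5.2). Then, for every $s\in(0,T]$,*
$$
N^\beta K^N_s\to\kappa_s\ \text{ in }\mathsf H,\qquad N^\beta P_s\to e^{s\mathcal B^*}(\mathcal Q^\omega_s)^{-1}e^{s\mathcal B}\ \text{ strongly}.
$$
*In particular, if $\Sigma=0$ and $x^N\to x$ in $\mathsf H$, then*
$$N^\beta V^N_{R_N}(x^N)\to\mathcal E_\omega(x).$$

The limit depends on $G$ only through $\beta$ and $a$. The terminal penalty has become an exact constraint, and the private noise has become the running weight $F^2\kappa$.

*Proof.* **Step 1: the equation restarted away from maturity.** Fix $s_0\in(0,T)$ and $\eta>0$. Let $\Lambda^\eta$ solve $\Lambda'=\mathcal F(s,\Lambda)$ on $[s_0,T]$ with $\Lambda^\eta_{s_0}=\eta\,\mathrm{Id}$. Let $(z^\eta,w^\eta,\kappa^\eta)$ solve (5.1)–(5.2) on the same interval, with initial condition $w^\eta_{s_0}=\eta$.

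Both $\Lambda^\eta_s$ and $[w^\eta_s]$ lie in a set $\{\eta\,\mathrm{Id}\preceq\Lambda\preceq\bar\eta\,\mathrm{Id}\}$, with $\bar\eta$ independent of $N$. On this set the $k_i$ are bounded below, and the resolvent identity gives
$$\|k(s,\Lambda)-k(s,\tilde\Lambda)\|\lesssim\eta^{-2}\|\Lambda-\tilde\Lambda\|_2 .$$
So $\mathcal F(s,\cdot)$ is Lipschitz for $\|\cdot\|_2$ on this set, uniformly in $N$ and $s$.

By (A3) and Lemma 2.1,
$$\Phi_s^\top(\mathsf L+[w^\eta_s])^{-1}\Phi_s\rightsquigarrow\frac{a\,e^{2sB}}{\ell+z_s^\eta}.$$
Taking the main diagonal gives $k(s,[w_s^\eta])\to\kappa^\eta_s$ in $\mathsf H$. Together with (3.1) and (5.2), this yields
$$\big\|\mathcal F(s,[w^\eta_s])-[\partial_sw^\eta_s]\big\|_2\to0$$
for each $s$, with a uniform bound. Gronwall's lemma and dominated convergence give $\|\Lambda_s^\eta-[w^\eta_s]\|_2\to0$. Hence
$$
k(s,\Lambda^\eta_s)\to\kappa^\eta_s\quad\text{in }\mathsf H,\qquad s\in[s_0,T]. \tag{5.5}
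$$

**Step 2: crossing the terminal layer.** Fix $s>0$ and take $s_0<s$. Since $(\varrho_N)$ is bounded, (5.4) gives
$$\eta_-\mathrm{Id}\preceq\Lambda_{s_0}\preceq\eta_+\mathrm{Id},$$
where $\eta_\pm>0$ do not depend on $N$ and tend to zero with $s_0$. Lemma 5.3(i) then gives, componentwise,
$$k(s,\Lambda_s^{\eta_+})\le N^\beta K^N_s\le k(s,\Lambda_s^{\eta_-}).$$
By (5.5),
$$
\limsup_N\|N^\beta K_s^N-\kappa_s\|\le\|\kappa_s^{\eta_+}-\kappa_s\|+\|\kappa_s^{\eta_-}-\kappa_s\| .
$$
The contraction property of (5.1) implies
$$|\Psi(z_s^{\eta_\pm})-\Psi(z_s)|\le\Psi(\eta_\pm\max a)+s_0\max c .$$
Since $\min_uz_s(u)>0$, it follows that $\kappa_s^{\eta_\pm}\to\kappa_s$ uniformly as $s_0\to0$. This proves the first assertion.

**Step 3: the macroscopic limit.** Put $\omega^N_r=N^\beta O^N_r=\varrho_N+F^2k(r,\Lambda_r)$. By Lemma 5.3, the vectors $1/\omega^N_r$ are bounded uniformly in $N$ and $r$. By Step 2, they converge in $\mathsf H$ to $1/\omega_r$ for each $r>0$. Since $\Lambda_s=\int_0^s\Phi_r[C^2/\omega^N_r]\Phi_r^\top dr$, dominated convergence gives both
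$$
\Lambda_s\to\mathcal Q^\omega_s\ \text{ strongly}\qquad\text{and}\qquad\Lambda_s\rightsquigarrow w_s. \tag{5.6}
$$
Lemma 5.4, with $\varepsilon_N=N^{-\beta}$, shows that $(\mathsf L+\Lambda_s)^{-1}\to(\mathcal Q_s^\omega)^{-1}$ strongly. We conclude by (5.4) and Theorem 4.1(ii). ∎

**Corollary 5.6 (Coercivity threshold).** *Let Assumptions 3.1 and 5.1 hold, with $\Sigma=0$. Let $R_N>0$ tend to zero and let $x^N\to x\ne0$. Then*
$$\frac{V^N_{R_N}(x^N)}{V_{R_N}(x)}\to1\quad\Longleftrightarrow\quad N^\beta R_N\to\infty .$$

*Proof.* We first show that $V_R(x)/R\to\mathcal E_1(x)>0$ as $R\downarrow0$. Clearly $V_R(x)/R\le\mathcal E_1(x)$, so the minimizers are bounded in $L^2$. Any weak limit point satisfies $\langle m_T,T_Gm_T\rangle=0$, that is, $m_T=0$. Weak lower semicontinuity gives the reverse inequality in the limit.

Suppose that $\varrho_N\to\infty$. For $s>0$, Lemma 5.3 gives
$$\max_i\frac{k_i(s,\Lambda_s)}{\varrho_N}\lesssim\frac{s^{1-\beta}}{\varrho_N}+\frac{s^{1/\beta-1}}{\varrho_N^{1/\beta}}\to0 .$$
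Hence $\varrho_N\Lambda_T\to\mathcal Q^1_T$ strongly, and these matrices are uniformly coercive by (5.4). Moreover
$$P_T/R_N=\Phi_T^\top(R_N\mathsf G^{-1}+\varrho_N\Lambda_T)^{-1}\Phi_T .$$
Lemma 5.4 gives $V^N_{R_N}(x^N)/R_N\to\mathcal E_1(x)$, so the ratio tends to $1$.

Otherwise $\varrho_N\to\varrho<\infty$ along a subsequence. By Theorem 5.5, the ratio tends along it to $\mathcal E_\omega(x)/(\varrho\,\mathcal E_1(x))$. This lies in $(1,\infty]$, because $\omega>\varrho$ and $x\neq0$. ∎

**Remark 5.7 (Random gains).** Let Assumption 5.1 hold and let $R=\Sigma=0$. Allow $C$ and $F$ to be progressive for the common noise, with absolute values between two positive constants, so that $c_-\le C^2/F^2\le c_+$. Let $P^\pm$ solve (4.1) with $c\equiv c_\pm$, and put $p=P^\pm_{T-t}X_t$. The drift of $\langle X_t,P^\pm_{T-t}X_t\rangle$ is
$$h\sum_i\big(F_i^2P^\pm_{ii}(\alpha^i)^2+2C_i\alpha^ip_i+c_\pm p_i^2/P^\pm_{ii}\big).$$
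For the upper sign it is nonnegative under every control. For the lower sign it is nonpositive under $\alpha^i=-C_ip_i/(F_i^2P^-_{ii})$. So the value lies between $\langle x^N,P^+_Tx^N\rangle$ and $\langle x^N,P^-_Tx^N\rangle$. It is therefore of exact order $N^{-\beta}$ when $x^N\to x\ne0$.

## 6 Convergence of the optimal trajectories

In this section the hypotheses of Theorem 5.5 hold, $\Sigma=0$, and $x^N\to x$. Let $(X,\alpha)$ be the finite optimizer, and let $(m,\bar\alpha)$ be the minimizer (3.2). For $0\le\tau\le t<T$, define the symbols
$$
\chi_{t,\tau}=\frac{aCF\,e^{(2T-t-\tau)B}}{\omega_{T-t}\,(\ell+z_{T-\tau})},\qquad
\psi_{t,\tau}=e^{(t-\tau)B}\,\frac{\ell+z_{T-t}}{\ell+z_{T-\tau}} .
$$
Let $\nu_t\in L^1(I)$ be the solution of the linear Volterra equation
$$
\nu_t=F^2\bar\alpha_t^2+\int_0^t\Big(\int_{\mathbb T}\chi_{t,\tau}^2\Big)\nu_\tau\,d\tau. \tag{6.1}
$$

**Theorem 6.1.** *Under these hypotheses, for every $t<T$ we have $\mathbb EX_t\to m_t$ and $\mathbb E\alpha_t\to\bar\alpha_t$ in $\mathsf H$. Moreover, for every $n\ge0$,*
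$$
\big(\operatorname{Cov}(X^i_t,X^{i+n}_t)\big)_i\to\int_0^t\nu_\tau\Big(\int_{\mathbb T}\psi_{t,\tau}^2\cos n\vartheta\Big)d\tau\qquad\text{in }L^1(I).
$$

*Proof.* **Step 1: a martingale.** Write $s=T-t$ and $Y_t=(\mathsf L+\Lambda_s)^{-1}\Phi_sX_t$. The optimal feedback reads $\alpha_t=-[C/\omega^N_s]\Phi_s^\top Y_t$. The drift of $\Phi_{T-t}X_t$ is therefore $-\Lambda_s'Y_t$. It follows that
$$dY_t=(\mathsf L+\Lambda_s)^{-1}\Phi_s[F\alpha_t]\,dW_t,\qquad W=(W^1,\dots,W^N).$$
So $\mathbb EY_t=Y_0$, and $Y_0\to(\mathcal Q_T^\omega)^{-1}e^{T\mathcal B}x$. By (3.2), $\mathbb E\alpha_t\to\bar\alpha_t$, with a bound that is uniform in $t$. Variation of constants then gives $\mathbb EX_t\to m_t$.

**Step 2: second moments.** Step 1 yields
$$
F(\alpha_t-\mathbb E\alpha_t)=-\int_0^t\mathsf J_{t,\tau}[F\alpha_\tau]\,dW_\tau,\qquad X_t-\mathbb EX_t=\int_0^t\mathsf U_{t,\tau}[F\alpha_\tau]\,dW_\tau,
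$$
where
$$
\begin{aligned}
\mathsf J_{t,\tau}&=[CF/\omega^N_{T-t}]\,\Phi_{T-t}^\top(\mathsf L+\Lambda_{T-\tau})^{-1}\Phi_{T-\tau},\\
\mathsf U_{t,\tau}&=\Phi_{T-t}^{-1}(\mathsf L+\Lambda_{T-t})(\mathsf L+\Lambda_{T-\tau})^{-1}\Phi_{T-\tau}.
\end{aligned}
$$
Fix $t_0<T$. By (5.4), these matrices are uniformly bounded for $\tau\le t\le t_0$. By (5.6) and Lemma 2.1(i), $\mathsf J_{t,\tau}\rightsquigarrow\chi_{t,\tau}$ and $\mathsf U_{t,\tau}\rightsquigarrow\psi_{t,\tau}$.

Put $\nu^N_{t,i}=F_i^2\,\mathbb E(\alpha^i_t)^2$. Itô's isometry gives
$$
\nu^N_{t,i}=F_i^2(\mathbb E\alpha^i_t)^2+\int_0^t\big(\mathsf J_{t,\tau}[\nu^N_\tau]\mathsf J_{t,\tau}^\top\big)_{ii}\,d\tau,\qquad
\operatorname{Cov}(X_t)=\int_0^t\mathsf U_{t,\tau}[\nu^N_\tau]\mathsf U_{t,\tau}^\top\,d\tau .
$$
In the first identity, add and subtract the cell averages of $\nu_\tau$. By Lemma 2.1(ii),
$$\|\nu^N_t-\nu_t\|_{L^1}\le\epsilon_N(t)+\sup\|\mathsf J\|^2\int_0^t\|\nu^N_\tau-\nu_\tau\|_{L^1}\,d\tau,$$
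where $\epsilon_N\to0$ pointwise and boundedly on $[0,t_0]$. Gronwall's lemma gives $\nu^N_t\to\nu_t$ in $L^1$, boundedly. Lemma 2.1(ii), applied to the second identity, completes the proof. ∎

**Corollary 6.2 (Failure of cellwise propagation of chaos).** *If in addition $x\ne0$ and $0<t<T$, then*
$$\lim_Nh\sum_{i<N}\operatorname{Cov}(X^i_t,X^{i+1}_t)<0 .$$
*Consequently, there are no vectors $\tilde X^N$ with conditionally independent coordinates given $W^0$ such that $\mathbb E\|X_t-\tilde X^N\|^2\to0$.*

*Proof.* The function $f$ is strictly convex on $(0,2\pi)$ and symmetric about $\pi$. So $\ell$ is strictly increasing on $[0,\pi]$. For $\tau<t$ we have $z_{T-t}<z_{T-\tau}$, so $\psi_{t,\tau}^2$ is also strictly increasing there. Hence $\int_{\mathbb T}\psi_{t,\tau}^2\cos\vartheta<0$. Moreover $\nu_\tau\ge F^2\bar\alpha_\tau^2$, and $\bar\alpha_\tau\ne0$ by (3.2). This proves the inequality.

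Since $X$ is independent of $W^0$, its covariances are also its conditional covariances. Also $\mathbb E\|X_t\|^2$ is bounded, by Theorem 6.1. By Cauchy–Schwarz, an approximation by $\tilde X^N$ would force the limit to be zero. ∎

**Remark 6.3 (Closed form).** Let $\varrho=B=G^B=0$. Then $\mathcal E_\omega(x)=\int_Iax^2/z_T$ and $m_t=xz_{T-t}/z_T$. We have $\Psi'(z_s)z_s'=c$ and $\int_{\mathbb T}(\ell+z)^{-2}=-\Psi''(z)$. Substitution then shows that (6.1) is solved by
$$\nu_t=\frac{x^2z'_{T-t}}{z_T^2\Psi'(z_T)}.$$
Therefore
$$
\int_0^t\nu_\tau\psi_{t,\tau}^2\,d\tau=\frac{x^2(z_T-z_{T-t})}{z_T^2\Psi'(z_T)}\Big(1-\frac{z_T-z_{T-t}}{\ell+z_T}\Big).
$$
For $\beta=2$, the $n$-th Fourier coefficient of $(\ell+z_T)^{-1}$ is $e^{-|n|cT}\Psi'(z_T)$. Together with (5.3), this gives (1.1).

## 7 The effect of common noise

A common shock that arrives within a time of order $1/N$ of maturity cannot be fully absorbed. In that layer the Riccati matrix has a different limit.

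Under (A1), $\phi(u)\ne0$ for almost every $u$, since otherwise $T_G$ would not be injective. As in Theorem 4.1(i), the equation
$$
\bar S_\tau'=\int_Ic(u)\,\frac{\phi(u)\otimes\phi(u)}{\langle\phi(u),\bar S_\tau^{-1}\phi(u)\rangle_{\mathcal H}}\,du,\qquad\bar S_0=\mathrm{Id},
$$
has a unique solution in the bounded operators on $\mathcal H$, and $\mathrm{Id}\preceq\bar S_\tau\preceq e^{\tau\max c}\,\mathrm{Id}$. The kernel $\Pi_\tau(u,v)=\langle\phi(u),\bar S_\tau^{-1}\phi(v)\rangle_{\mathcal H}$ solves a Riccati equation in which its own diagonal acts as the control weight:
$$
\partial_\tau\Pi_\tau(u,v)=-\int_I\frac{c(r)\,\Pi_\tau(u,r)\,\Pi_\tau(r,v)}{\Pi_\tau(r,r)}\,dr,\qquad\Pi_0=G .
$$

**Theorem 7.1.** *Let Assumptions 3.1 and 5.1 hold, with $R=0$ and $\sup_N\|x^N\|<\infty$. Then*
$$NV^N_0(x^N)\to\int_0^\infty\mathbb E\langle\Sigma_T,T_{\Pi_\tau}\Sigma_T\rangle\,d\tau<\infty .$$
*The limit is positive unless $\Sigma_T=0$ almost surely.*

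*Proof.* Theorem 4.1(i) and (5.4) give $\|P_s\|\lesssim\min(1,(Ns)^{-\beta})$. So $N\langle x^N,P_Tx^N\rangle\to0$. The same bound shows that the integrand in
$$Nq^N=\int_0^{NT}\mathbb E\big\langle\Sigma^N_{T-\tau/N},P_{\tau/N}\Sigma^N_{T-\tau/N}\big\rangle\,d\tau$$
is dominated by a multiple of $\min(1,\tau^{-\beta})$, which is integrable.

It remains to find the limit at fixed $\tau$. The function $\tau\mapsto S_{\tau/N}$ solves the equation of $\bar S$, with $c(u)$ and $\phi(u)$ replaced on $I_i$ by $c_i$ and $\phi_i(\tau/N)=\phi(u_i)+O(\tau/N)$. Both vector fields depend only on the directions of these vectors, and the directions converge for almost every $u$. On each set $\{\mathrm{Id}\preceq S\preceq e^{\tau_0\max c}\,\mathrm{Id}\}$, the fields are bounded and Lipschitz uniformly in $N$. Dominated convergence and Gronwall's lemma give $S_{\tau/N}\to\bar S_\tau$ in norm.

The quadratic form inside the expectation equals $\langle\xi_N,S_{\tau/N}^{-1}\xi_N\rangle_{\mathcal H}$, where
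$$\xi_N=h\sum_i\Sigma_{T-\tau/N}(u_i)\,\phi_i(\tau/N)\to\int_I\Sigma_T(u)\phi(u)\,du$$
almost surely and boundedly. This proves the convergence. Positivity follows from $T_{\Pi_\tau}\succeq e^{-\tau\max c}\,T_G$ and the injectivity of $T_G$. ∎

## 8 Conclusion

For scalar agents with a terminal interaction cost whose kernel has a singularity of order $\beta$, and without common noise, the diagonal correction of the finite Riccati system matters precisely when the control weight is at most of order $N^{-\beta}$. It then acts as an explicit running cost in an exact steering problem, and it leaves correlations of order one between neighbours. With no control weight, common noise at maturity gives instead the rate $1/N$.

Three cases remain open: the sharp constant for random coefficients, vector-valued states, and heterogeneous models with smooth kernels. For the last, Proposition 4.3 shows that the rates need not be algebraic.

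## Appendix A. Proof of Lemma 2.1

(i) Call a symbol *elementary* if it is a finite sum $\pi=\sum_n\pi_n(u)e^{\mathrm in\vartheta}$ with continuous coefficients. Let $\mathrm{Op}(\pi)$ be the band matrix with entry $\pi_n(u_i)$ at position $(i,i+n)$. Uniform continuity of the coefficients gives
$$\mathrm{Op}(\pi)\rightsquigarrow\pi,\qquad\mathrm{Op}(\pi)^*\rightsquigarrow\bar\pi,\qquad\mathrm{Op}(\pi)\mathrm{Op}(\pi')\rightsquigarrow\pi\pi'.$$
Elementary symbols are uniformly dense in the continuous ones, and $\|\mathsf M-\mathrm{Op}(\pi)\|_2\to\|\sigma-\pi\|_{L^2}$. The rule for transposes follows at once.

For products, use
$$
\|\mathsf M\mathsf M'-\mathrm{Op}(\pi)\mathrm{Op}(\pi')\|_2\le\|\mathsf M-\mathrm{Op}(\pi)\|_2\,\|\mathsf M'\|+\|\mathrm{Op}(\pi)\|\,\|\mathsf M'-\mathrm{Op}(\pi')\|_2,
$$
choosing first $\pi$ close to $\sigma$ and then $\pi'$ close to $\sigma'$.

For inverses, take $\pi$ close to $1/\sigma$. Then apply the product rule to the right-hand side of
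$$\|\mathrm{Op}(\pi)-\mathsf M^{-1}\|_2\le\|\mathsf M^{-1}\|\,\|\mathsf M\,\mathrm{Op}(\pi)-\mathrm{Id}\|_2 .$$

(ii) Cauchy–Schwarz gives $\sum_i|\mathsf M_{ij}\mathsf M_{i+n,j}|\le\|\mathsf M\|^2$, which is the norm bound. If $\nu^N$ samples a continuous function, the convergence follows from (i). The general case follows by density in $L^1(I)$. ∎

## Appendix B. Proof of Proposition 5.2

### B.1 Conditions (A1) and (A3) in case (a)

The operator $T_G$ is injective because $\hat g>0$. Let $\mathsf T(\varphi)$ denote the $N\times N$ Toeplitz matrix of an even function $\varphi$. A change of variables gives
$$
N^\beta\mathsf G=[\sqrt a]\,\mathsf T(f_N)\,[\sqrt a],\qquad f_N(\vartheta)=N^\beta\sum_k\hat g\big(N(\vartheta+2\pi k)\big).
$$
We have $(\mathsf L+\lambda)^{-1}\preceq[\sqrt a]\,(\mathsf T(f_N)^{-1}+\lambda\min a)^{-1}[\sqrt a]$. In view of this and of Lemma 2.1, it suffices to prove all three conditions for $a=1$.

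The hypotheses on $\hat g$ imply
$$(h+|\vartheta|)^{-\beta}\lesssim f_N(\vartheta)\lesssim f(\vartheta)\qquad\text{on }[-\pi,\pi],$$
and $f_N\to f$ uniformly away from zero. This gives (A1). It also gives $1/f_N\to\ell$ uniformly, so that $\mathsf T(1/f_N)\rightsquigarrow\ell$.

For a positive operator, the inverse of a compression is at most the compression of the inverse. So the bounded matrix $\mathsf D=\mathsf T(1/f_N)-\mathsf L$ is nonnegative, and $\|\mathsf D\|_2^2\lesssim h\operatorname{tr}\mathsf D$. Condition (A3) therefore follows once we show
$$
\liminf_Nh\operatorname{tr}\mathsf L\ge\int_{\mathbb T}\ell. \tag{B.1}
$$

Fix an integer $b\ge\beta/2$ and a nonzero trigonometric polynomial $p$ divisible by $(1-e^{\mathrm i\vartheta})^b$. Apply Cauchy–Schwarz to its coefficient vector, centred at $i$. For all but a bounded number of indices $i$, this gives
$$\mathsf L_{ii}\ge\frac{|\int_{\mathbb T}p|^2}{\int_{\mathbb T}|p|^2f_N}.$$
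By dominated convergence, the denominator tends to $\int_{\mathbb T}|p|^2f$. Such polynomials are dense in $L^2(f\,d\vartheta)$, because $|1-e^{\mathrm i\vartheta}|^{2b}f\,d\vartheta$ is a finite measure. The map $p\mapsto\int_{\mathbb T}p$ is continuous on that space. Letting $p\to\ell$ gives (B.1).

### B.2 Conditions (A1) and (A3) in case (b)

The Brownian bridge kernel $G_0=\min(u,v)-uv$ defines an injective operator. The inverse of the matrix $(NG_0(u_i,u_j))$ has the quadratic form
$$2x_1^2+\sum_{i<N}(x_{i+1}-x_i)^2+2x_N^2\le4|x|^2 .$$
Since $G-\varepsilon G_0$ is nonnegative definite, (A1) holds and $a\ge\varepsilon$.

Let $(\nabla x)_1=x_1$ and $(\nabla x)_i=x_i-x_{i-1}$ for $i\geq 2$, and set $\Gamma=\nabla\mathsf L^{-1}\nabla^\top$. Taylor's formula on the two triangles gives $\Gamma_{ij}=a_i\delta_{ij}+O(h)$ for $i,j\ge2$. So, up to a matrix of rank at most two, $\Gamma-[a]$ is a symmetric matrix of bounded Frobenius norm. Splitting its spectrum at the level $N^{-1/4}$ gives
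$$\Gamma=[a]+\mathsf E_1+\mathsf E_2,\qquad\|\mathsf E_1\|\le N^{-1/4},\qquad\operatorname{rank}\mathsf E_2\lesssim\sqrt N .$$

For large $N$, the matrices $\mathsf L=\nabla^\top\Gamma^{-1}\nabla$ and $\nabla^\top([a]+\mathsf E_1)^{-1}\nabla$ are both bounded, and their difference has rank $O(\sqrt N)$. The difference therefore tends to zero in $\|\cdot\|_2$. By Lemma 2.1,
$$\mathsf L\rightsquigarrow|1-e^{\mathrm i\vartheta}|^2/a=\ell/a .$$

### B.3 Condition (A2)

For $\lambda\ge1$, the bound $1/\lambda$ is enough. For $\lambda<1$, put $n=\lceil\lambda^{-1/\beta}\rceil$ and use the variational formula
$$((\mathsf L+\lambda)^{-1})_{ii}=\min_{p\in\mathbb R^N}\big\{p^\top\mathsf L^{-1}p+\lambda^{-1}|e_i-p|^2\big\}.$$
We must find $p$ for which this expression is $O(n^{\beta-1})$. Take $b$ as in B.1, with $b=1$ in case (b).

If $2bn>N$, choose $p=e_i$. The expression then equals $N^{\beta-1}G(u_i,u_i)\lesssim n^{\beta-1}$.

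Otherwise, at least $b(n-1)$ indices lie on one side of $i$. Let $D(\vartheta)=n^{-1}\sum_{j=0}^{n-1}e^{\pm\mathrm ij\vartheta}$, with the sign of that side. Let $p$ be the coefficient vector of $(1-D)^b$, centred at $i$. Since $|D|\le1$,
$$\lambda^{-1}|e_i-p|^2\lesssim\lambda^{-1}\int_{\mathbb T}|D|^2=\frac1{\lambda n}\le n^{\beta-1}.$$

In case (a),
$$p^\top\mathsf L^{-1}p\lesssim\int_{-\pi}^{\pi}\min(1,n|\vartheta|)^{2b}|\vartheta|^{-\beta}d\vartheta\lesssim n^{\beta-1}.$$

In case (b), the kernel is Lipschitz. The vector $p$ has zero sum, has $\ell^1$ norm at most $2$, and is supported within $n$ sites of $i$. Hence
$$p^\top\mathsf L^{-1}p=N\sum_{j,k}p_jp_k\big(G(u_j,u_k)-G(u_i,u_i)\big)\lesssim n .$$
This proves (A2) in both cases. ∎

## References

[1] A. Ahmed. Quantitative finite-population approximation of heterogeneous linear–quadratic mean-field control with common noise. arXiv preprint, 2026.

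[2] W. Chen, S. Wang and L. Qiu. When MIMO control meets MIMO communication: a majorization condition for networked stabilizability. arXiv:1408.3500.

[3] S. Chen, X. Li and X. Y. Zhou. Stochastic linear quadratic regulators with indefinite control weight costs. *SIAM J. Control Optim.* 36, 1998.

[4] A. De Crescenzo, F. de Feo and H. Pham. Linear-quadratic optimal control for non-exchangeable mean-field SDEs and applications to systemic risk. arXiv preprint, 2025.

[5] F. de Feo and S. Mekkaoui. Optimal control of heterogeneous mean-field stochastic differential equations with common noise and applications to financial models. arXiv preprint, 2025.

[6] C. Garoni and S. Serra-Capizzano. *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. I. Springer, 2017.

[7] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

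[8] M. Huang and X. Yang. Linear quadratic mean field social optimization: asymptotic solvability and decentralized control. arXiv:2012.15468.

[9] J. Jackson and D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.

[10] H. Jia, Y.-H. Ni and G. Wang. Stabilizing rate of stochastic linear systems with multiplicative noise. arXiv:2512.06349.

[11] G. Ranade and A. Sahai. Control capacity. arXiv:1701.04187.

[12] M. L. Stein. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

[13] P. Tilli. Locally Toeplitz sequences: spectral properties and applications. *Linear Algebra Appl.* 278, 1998.

[14] F. Zhang, Z. Yang and Q. Meng. Degenerate stochastic linear–quadratic control and backward stochastic Riccati equations with compensating measures. arXiv:2612.01354.

[15] X. Y. Zhou and D. Li. Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Appl. Math. Optim.* 42, 2000.
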